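# THE LIMITS OF GLOBAL LINEAR CONVERGENCE FOR PRIMAL-DUAL PATH FOLLOWING IN CONVEX SEPARABLE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study how far the linear rate of convergence obtained by Monteiro and Adler extends to other convex separable objectives. The methods considered stay in a fixed, arbitrarily wide primal-dual neighborhood of the central path. They move by damped Newton steps or along line segments contained in that neighborhood. On a convex quartic problem in three variables, every such method needs $\Omega(\epsilon^{-1/8})$ iterations to reach accuracy $\epsilon$. For convex $C^3$ functions, the Monteiro–Adler inequality is necessary for a feasible method of this kind to have a linear rate independent of the other data. When the objective has a Lipschitz derivative of order $r-1$, $r\ge2$, the number of segments needed on a fixed problem has exact worst-case order $\epsilon^{-1/\min(2r-2,\,8)}$. The upper bounds assert the existence of the segments.

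**1. Introduction.** Monteiro and Adler [9] gave a primal-dual algorithm for minimizing a convex separable function subject to linear constraints. They assume that each term $\psi$ of the objective satisfies

$$y|\psi'''(y)|\le M\max\{(x/y)^p,(y/x)^p\}\,\psi''(x)\qquad\text{for all }x,y>0.\tag{1.1}$$

Their iterates stay near the central path while the barrier parameter $\mu$ is repeatedly multiplied by $1-\delta/\sqrt n$, where $\delta>0$ depends only on $M$ and $p$. They observe that (1.1) arises from their proof, and they close by asking whether the same convergence property holds for more functions.

Later work supplied other sufficient conditions, notably the scaled Lipschitz condition of Zhu [16] and the self-concordance of Nesterov and Nemirovskii [11]. These conditions are compared in den Hertog, Jarre, Roos and Terlaky [3]. Without them, Monteiro [8] proved global convergence of a class of primal-dual methods. Hinder and Ye [7] obtained an $O(\epsilon^{-2/3})$ bound for a trust region barrier method on regular convex problems with Lipschitz first and second derivatives.

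In the negative direction, Gilbert, Gonzaga and Karas [5] constructed smooth convex problems with oscillating central paths. Monteiro and Wright [10] showed that a lack of strict complementarity prevents superlinear convergence of a broad class of Newton methods for monotone linear complementarity problems. The idea of bounding iterations by counting segments near the central path is taken from work on linear programming [4], [1], [2]. Those bounds concern problems of growing size, since a linear rate is available on each fixed linear program.

The present work shows that the linear rate itself can be lost. Consider

$$\min\ \tfrac14(x_1-1)^4+\tfrac12(x_2-1)^2\quad\text{s.t.}\quad x_1+x_2+x_3=2,\quad x\ge0.\tag{1.2}$$

Suppose a method keeps the complementarity products within a constant factor of $\mu$ and the infeasibilities of order $\mu$. Suppose it moves by damped Newton steps, or along segments on which these conditions persist. We prove that its $i$th parameter is $\Omega(i^{-8})$. We also prove that, for feasible methods of this kind and convex $C^3$ functions, a linear rate depending only on $\psi$ forces (1.1).

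We then find the exact rate that replaces the linear one. Let the terms of the objective have Lipschitz derivatives of order $r-1$, and let the feasible set be bounded with a strictly positive point. The best rate attainable along segments is, in the worst case,

$$i^{-2},\quad i^{-4},\quad i^{-6},\quad i^{-8}\qquad\text{for}\qquad r=2,\quad r=3,\quad r=4,\quad r\ge5,$$

respectively. Thus smoothness stops helping at $r=5$, and (1.2) has the worst exponent among all infinitely differentiable separable problems. For $r\le4$ the dependence on $n$ is also sharp, and polynomial arcs of fixed degree do no better than segments. For $r\ge5$ the constant in our upper bound depends on the problem. We know of no earlier result that determines these exponents.

In §2, we define the methods under study. In §3, we construct the examples and prove the lower bounds. The matching upper bounds occupy §4 for $r\le4$ and §5 for $r\ge5$. In §6, we comment on the scope of the results.

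**2. Problem description and background results.** The problem is

$$(P)\qquad \min\ \Psi(x)=\sum_{j=1}^n\psi_j(x_j)\quad\text{s.t.}\quad Ax=b,\quad x\ge0,$$

where each $\psi_j$ is convex and continuously differentiable on $(0,\infty)$. We always assume that $A$ has full row rank and that $S=\{x: Ax=b,\ x>0\}$ is nonempty and bounded. We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $\|\cdot\|$ for the Euclidean norm.

DEFINITION 2.1. Let $r\ge2$ be an integer. Problem $(P)$ is *$r$-smooth* if every $\psi_j$ is of class $C^{r-1}$ on $[0,\infty)$ and $\psi_j^{(r-1)}$ is Lipschitz on bounded intervals. In this case $R$ denotes a number with $S\subset(0,R]^n$, and $B>0$ denotes a common Lipschitz constant of the $\psi_j^{(r-1)}$ on $[0,2R]$.

If $\Psi$ is continuous on the closed orthant, then for each $\mu>0$ the function $\Psi(x)-\mu\sum\ln x_j$ has a unique minimizer $x(\mu)$ on $S$. It is characterized by

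$$Ax=b,\quad x>0,\quad z=\nabla\Psi(x)-A^Ty,\quad XZe=\mu e.\tag{2.1}$$

These points form the central path. Our upper bounds use the narrow neighborhood of [9], and our lower bounds use a much wider one.

DEFINITION 2.2. Let $0<\theta<1$ and $\beta\ge1$. A point $x\in S$ is *$\theta$-centered* for $\mu>0$ if $\|XZe-\mu e\|\le\theta\mu$ for some $z=\nabla\Psi(x)-A^Ty$. A point $x>0$ is *$\beta$-near* for $\mu>0$ if there are $y,z$ with

$$\mu/\beta\le x_jz_j\le\beta\mu\ \text{ for all }j,\qquad \|Ax-b\|_\infty\le\beta\mu,\qquad\|A^Ty+z-\nabla\Psi(x)\|_\infty\le\beta\mu.\tag{2.2}$$

A $\theta$-centered point is $\beta$-near with $\beta=1/(1-\theta)$. The usual one-sided neighborhood $x_jz_j\ge\gamma x^Tz/n$ is covered by $\beta=\max(n,1/\gamma)$.

DEFINITION 2.3. A *$\beta$-sequence* is a sequence $(x^i,\mu_i)$ such that $\mu_i\to0$ and $x^i$ is $\beta$-near for $\mu_i$.

(a) The step from $x^i$ to $x^{i+1}$ is an *arc of degree $d$* if these points are joined by a polynomial curve of degree at most $d$, each point of which is $\beta$-near for some parameter. For $d=1$ the step is called *straight*.

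(b) The step is a *Newton step* if $x^{i+1}=x^i-\alpha\Delta x$ with $0\le\alpha\le1$, where

$$\begin{aligned}Z\Delta x+X\Delta z&=XZe-\hat\mu e,\\ A\Delta x&=Ax-b,\\ -\nabla^2\Psi(x)\Delta x+A^T\Delta y+\Delta z&=A^Ty+z-\nabla\Psi(x).\end{aligned}\tag{2.3}$$

Here $x=x^i$, the pair $y,z$ satisfies (2.2) for $\mu_i$, and $0\le\hat\mu\le\beta\mu_i$.

The sequence is *feasible* if both residuals vanish in every use of (2.2).

A straight step may have any direction, and the dual variables may be chosen anew at each of its points. For a Newton step, only the endpoints have to be near the path. The algorithm of [9] produces feasible sequences of Newton steps, as does the accelerated version suggested in §6 of that paper. Since $x^Tz$ is within a factor $\beta$ of $n\mu$, we measure progress by $\mu_i$.

Two known results are needed in §5. The first is proved in Stewart [12] and Todd [13]. The second follows from the monotonicity and uniform finiteness theorems in [14, Chapter 3].

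PROPOSITION 2.4. *If $A$ has full row rank, then $\|A^T(AHA^T)^{-1}AH\|$ is bounded over all positive definite diagonal matrices $H$.*

PROPOSITION 2.5. *Let $\varphi_u:[0,1]\to\mathbf R$ be a family of continuous functions such that $(u,t)\mapsto\varphi_u(t)$ is semialgebraic. There is a number $K$ such that, for every $u$, the interval $[0,1]$ can be divided into at most $K$ intervals on which $\varphi_u$ is monotone.*

**3. The examples.** All our examples have one form. Let $g:(-\infty,1)\to\mathbf R$ be continuous and nondecreasing, with $sg(s)>0$ for $s\ne0$ and $|g(s)|\le2|s|$ near $0$. For $n\ge3$ consider

$$(P_g)\qquad\min\ \int_0^{1-x_1}g(t)\,dt+\tfrac12(1-x_2)^2\quad\text{s.t.}\quad e^Tx=2,\quad x\ge0.$$

Its solution is $x^*=(1,1,0,\dots,0)^T$. Throughout this section we put

$$k=n-2,\qquad s=1-x_1,\qquad v=1-x_2,$$

so that $\nabla\Psi(x)=(-g(s),-v,0,\dots,0)^T$. The first lemma confines the neighborhood to a thin region around the curve $v=g(s)$.

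LEMMA 3.1. (a) *Every $\beta$-sequence for $(P_g)$ converges to $x^*$.*

(b) *For all sufficiently small $\rho\in(0,\frac12]$, every $x$ with $\|x-x^*\|_\infty\le\rho$ that is $\beta$-near for some $\mu>0$ satisfies*

$$0<\|x-x^*\|_\infty\le4s,\qquad |v-g(s)|\le6\beta\mu,\qquad\frac{sg(s)}{2\beta k}\le\mu\le\frac{4\beta sg(s)}k.\tag{3.1}$$

PROOF. Let $\eta=ye+z-\nabla\Psi(x)$ and $\eta_0=e^Tx-2$ be the residuals in (2.2).

(a) For small $\mu$, the vector $x$ is bounded and has a coordinate $x_j\ge1/n$. For this $j$ both $z_j$ and $\psi_j'(x_j)$ are bounded, so $y$ is bounded. Since $z>0$,

$$sg(s)+v^2=(x-x^*)^T\nabla\Psi(x)\le x^Tz+y\eta_0-(x-x^*)^T\eta=O(\mu).$$

Hence $s$, $v$ and $\sum_{j\ge3}x_j=s+v+\eta_0$ tend to zero.

(b) Since $x_1,x_2\ge\frac12$, we have $0<z_1,z_2\le2\beta\mu$. Thus $|y+g(s)|$ and $|y+v|$ are at most $3\beta\mu$. This gives

$$|v-g(s)|\le6\beta\mu,\qquad |z_j-g(s)|\le4\beta\mu\quad(j\ge3).$$

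For $j\ge3$ we also have $\mu\le\beta x_jz_j\le\beta\rho z_j$. Therefore, uniformly as $\rho\to0$,

$$g(s)=(1+o(1))z_j>0,\qquad\mu=o(g(s)),\qquad v=(1+o(1))g(s).$$

In particular $s>0$. For small $\rho$, the sum $\sum_{j\ge3}x_j=s+(1+o(1))g(s)$ lies between $s$ and $\frac72s$, which gives the first assertion. The sum $\sum_{j\ge3}x_jz_j$ then lies between $sg(s)/2$ and $4sg(s)$. By (2.2) it also lies between $k\mu/\beta$ and $k\beta\mu$, which gives the last assertion. ∎

Fix such a $\rho$, and let $\mathcal C$ be the cube $\|x-x^*\|_\infty\le\rho$. The curvature of $g$ limits the length of a step in $\mathcal C$.

LEMMA 3.2. *Suppose $g$ is $C^2$ on $(0,\rho]$ and $g''$ has constant sign there. Consider a straight step or a Newton step with both endpoints in $\mathcal C$. Let $s_-\le s_+$ be the values of $s$ at the endpoints, and let $\gamma$ be the minimum of $|g''|$ on the middle half of $[s_-,s_+]$. Then*

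$$\gamma\,(s_+-s_-)^2\le900\,\beta^2s_+g(s_+)/k.$$

PROOF. Put $\bar\mu=4\beta s_+g(s_+)/k$. By (3.1), every $\beta$-near point of $\mathcal C$ with $s\le s_+$ has parameter at most $\bar\mu$. For a straight step, apply (3.1) at the endpoints and the midpoint. Since $v$ is affine along the step,

$$\big|g(s_-)+g(s_+)-2g\big(\tfrac12(s_-+s_+)\big)\big|\le24\beta\bar\mu.\tag{3.2}$$

Now consider a Newton step from $(s,v)$ to $(s',v')$. For $j=1,2$ we have $x_j\ge\frac12$, $z_j\le2\beta\bar\mu$ and $\alpha|\Delta x_j|\le1$. The first equation of (2.3) gives $\alpha|\Delta z_j|\le6\beta\bar\mu$. Subtracting the first two rows of the last equation gives $|v'-v-g'(s)(s'-s)|\le14\beta\bar\mu$. By (3.1),

$$|g(s')-g(s)-g'(s)(s'-s)|\le26\beta\bar\mu.\tag{3.3}$$

The expressions in (3.2) and (3.3) are the integrals of $g''(t)$ over $[s_-,s_+]$ against $\min(t-s_-,s_+-t)$ and $|s'-t|$, respectively. Both weights are at least $(s_+-s_-)/4$ on the middle half. Hence $\gamma(s_+-s_-)^2/8\le26\beta\bar\mu$ in either case. ∎

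We can now treat the quartic problem. Below, $s_i=1-x_1^i$.

THEOREM 3.3. *Let $g(s)=s^3$, so that $(P_g)$ is (1.2) when $n=3$. For every $\beta\ge1$, every $\beta$-sequence whose steps are straight steps or Newton steps satisfies*

$$\liminf_{i\to\infty}\ i^8\mu_i\ge\frac{(n-2)^3}{(25\beta)^9}.$$

*The objective error $\Psi(x^i)-\Psi(x^*)$ is also $\Omega(i^{-8})$.*

PROOF. By Lemma 3.1(a), Lemma 3.2 applies to all but finitely many steps. Here $\gamma\ge3s_+/2$, so $s_+-s_-\le25\beta s_+^{3/2}/\sqrt k$. Since $s_i\to0$, eventually $s_-\ge s_+/2$, and then

$$\frac1{\sqrt{s_-}}-\frac1{\sqrt{s_+}}=\frac{s_+-s_-}{\sqrt{s_-s_+}\,(\sqrt{s_-}+\sqrt{s_+})}\le\frac{25\beta}{\sqrt k}.$$

Thus $s_i^{-1/2}\le25\beta i/\sqrt k+O(1)$. It remains to use $\mu_i\ge s_i^4/(2\beta k)$ and $\Psi(x^i)\ge s_i^4/4$. ∎

The same lemma shows that (1.1) is necessary for a uniform linear rate.

THEOREM 3.4. *Let $\psi$ be convex and $C^3$ on $(0,\infty)$. Suppose there are $\beta\ge1$ and $\delta>0$ such that, for every $a>0$ with $\psi''(a)>0$, the problem*

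$$\min\ \psi(x_1)-\psi'(a)x_1+\tfrac12\psi''(a)(x_2-a)^2\quad\text{s.t.}\quad x_1+x_2+x_3=2a,\quad x\ge0\tag{3.4}$$

*has a feasible $\beta$-sequence of straight steps or Newton steps with $\limsup\mu_i^{1/i}\le1-\delta$. Then $\psi$ satisfies (1.1) with $M=p=(120\beta/\delta)^2$.*

PROOF. Divide $x$ by $a$, and divide the objective and $\mu$ by $a^2\psi''(a)$. This preserves feasible $\beta$-sequences and both kinds of steps. Up to an additive constant, it turns (3.4) into $(P_g)$ with $k=1$ and

$$g(s)=\frac{\psi'(a)-\psi'(a-as)}{a\psi''(a)}.$$

We have $g'(0)=1$ and $|g''(0)|=\kappa$, where $\kappa=a|\psi'''(a)|/\psi''(a)$. Suppose $\kappa>0$. For all late steps, Lemma 3.2 applies with $\gamma\ge\kappa/2$ and $g(s_+)\le2s_+$. It yields

$$s_{i+1}\ge(1-60\beta/\sqrt\kappa)\,s_i.$$

Since $\mu_i\ge s_i^2/(4\beta)$ for large $i$, we obtain $1-\delta\ge1-120\beta/\sqrt\kappa$. This says that $\kappa\le M$.

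Hence $\ln\psi''$ is $M$-Lipschitz as a function of $\ln x$ on each interval where $\psi''>0$. Such an interval cannot end at a positive zero of $\psi''$, so $\psi''$ is identically zero or everywhere positive. In both cases

$$y|\psi'''(y)|\le M\psi''(y)\le M\max\{(x/y)^M,(y/x)^M\}\,\psi''(x).\qquad∎$$

Conversely, if $\psi$ belongs to the class of [9], then so do all terms of (3.4), with the same $M$ and $p$. The algorithm of [9] then supplies the sequences in the theorem.

For objectives of limited smoothness, oscillation gives stronger bounds, which also hold for arcs.

THEOREM 3.5. *Let $r\ge2$, $\beta\ge1$ and $n\ge3$. There is an $r$-smooth problem in $n$ variables, with $R=2$ and $B$ depending only on $r$ and $\beta$, on which every $\beta$-sequence of arcs of degree $d$ satisfies*

$$\liminf_{i\to\infty}\ i^{2r-2}\mu_i\ge c\,(\sqrt n/d)^{2r-2}.$$

*The constant $c>0$ depends only on $r$ and $\beta$.*

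PROOF. Put $q=r-1$ and $\omega=k/(128\beta^2)$. Define

$$G(t)=t^{2q-1}+\tfrac14t^{2q}\sin(1/t),\quad G(0)=0,\qquad g(s)=\omega^qG(s/\omega).$$

For $t\ne0$ we have $G'(t)\ge t^{2q-2}(2q-1-\frac q2-\frac14)>0$, and $g$ meets the requirements of this section. Near zero, $G^{(l)}(t)=O(|t|)$ for $l<q$, and $G^{(q)}$ is bounded. Moreover $g^{(q)}(s)=G^{(q)}(s/\omega)$ for $s\neq0$, and $\omega\ge1/(128\beta^2)$. Thus $(P_g)$ has the stated smoothness.

Let $h(s)=\omega^{1-q}s^{2q-1}$. For $s>0$,

$$g(s)=h(s)+\frac{sh(s)}{4\omega}\sin\frac\omega s,\qquad\tfrac34h(s)\le g(s)\le\tfrac54h(s).$$

By (3.1), every $\beta$-near point of $\mathcal C$ satisfies

$$|v-g(s)|\le\frac{30\beta^2sh(s)}k<\frac{sh(s)}{4\omega}.$$

So whenever $\sin(\omega/s)=\pm1$, the number $v-h(s)$ is nonzero and has that sign.

Take $\rho$ so small that $x^0\notin\mathcal C$. For large $i$, consider the curve formed by the first $i$ arcs, from its last entry into $\mathcal C$ onward. Along it, $s$ passes from a value at least $\rho/4$ to $s_i$. The curve therefore visits, in order, at least $\omega/(\pi s_i)-O(1)$ points at which $v-h(s)$ alternates in sign.

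On one arc, $v-h(s)$ is a polynomial of degree at most $(2q-1)d$. Each arc thus contains at most $2qd$ of these points, and $\omega/s_i\le2\pi qd\,i+O(1)$. Finally, (3.1) gives

$$\mu_i\ge\frac{3s_ih(s_i)}{8\beta k}=\frac{3\,\omega^q}{1024\beta^3}\Big(\frac{s_i}\omega\Big)^{2q}.$$

Since $\omega\ge n/(384\beta^2)$, the theorem follows. ∎

**4. Convergence results for $r\le4$.** We now follow the central path by chords. Let $(P)$ be $r$-smooth, fix $\theta\in(0,1)$, and put $g_j=\psi_j'$. For a closed interval $J$, let $E_j(J)$ be the largest error of linear interpolation of $g_j$ between any two points of $J$. This quantity does not increase when $J$ shrinks.

LEMMA 4.1. *Let $0<\mu'\le\mu$, $x=x(\mu)$, $x'=x(\mu')$ and $D=n(\sqrt\mu-\sqrt{\mu'})^2$. Let $J_j$ be the interval between $x_j$ and $x_j'$, let $\ell_j$ be its length, and let $f_j$ be the increase of $g_j$ over it.*

(a) *We have $\sum_j\ell_jf_j\le D$.*

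(b) *If $D\le\theta\mu/100$, then $\frac12\le x_j'/x_j\le2$ for all $j$.*

(c) *If in addition $\big(\sum_jx_j^2E_j(J_j)^2\big)^{1/2}\le\theta\mu/4$, then every point of the segment $[x,x']$ is $\theta$-centered for a parameter in $[\mu',\mu]$.*

PROOF. Let $\Delta x,\Delta z$ be the differences between the two solutions of (2.1), and put $u_j=x_j'/x_j$. Then

$$\Delta x_j\Delta z_j=(\sqrt\mu-\sqrt{\mu'})^2-\big(\sqrt{\mu u_j}-\sqrt{\mu'/u_j}\big)^2.$$

Since $A\Delta x=0$ and each $g_j$ is nondecreasing, $\Delta x^T\Delta z=\sum\ell_jf_j$. Hence

$$\sum_j\ell_jf_j+\sum_j\big(\sqrt{\mu u_j}-\sqrt{\mu'/u_j}\big)^2=D.\tag{4.1}$$

This proves (a) and shows that $\sum|\Delta x_j\Delta z_j|\le2D$.

Under the hypothesis of (b), the number $\lambda=\sqrt{\mu'/\mu}$ lies in $[0.9,1]$, and $|\sqrt{u_j}-\lambda/\sqrt{u_j}|\le0.1$. This forces $\frac12\le u_j\le2$.

For (c), let $x^t,y^t,\mu^t$, $0\le t\le1$, interpolate linearly between the two solutions. Put $z^t=\nabla\Psi(x^t)-A^Ty^t$. Then $z_j^t$ differs from $z_j+t\Delta z_j$ by at most $E_j(J_j)$, while

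$$x_j^t(z_j+t\Delta z_j)=\mu^t-t(1-t)\Delta x_j\Delta z_j.$$

Using $x_j^t\le2x_j$, we obtain $\|X^tZ^te-\mu^te\|\le D/2+\theta\mu/2\le0.81\,\theta\mu\le\theta\mu^t$. ∎

Identity (4.1) requires only that the $g_j$ be continuous and nondecreasing. It also shows that $x(\mu)$ is continuous.

The next lemma concerns a single function $g=g_j$. Its case $r=4$ uses the argument behind Glaeser's inequality [6].

LEMMA 4.2. *Let $J\subset[\xi,R]$, $\xi>0$, be a closed interval of length $\ell$. Let $f$ be the increase of $g$ over $J$, and let $E=E_j(J)$.*

(a) *If $r\in\{2,3,4\}$, then*

$$E\le\ell f/\xi+3B^{1/r}(\ell f)^{1-1/r}.\tag{4.2}$$

(b) *If $r=5$ and $V=\int_J|g''|^{1/2}$, then, with $C$ depending only on $g$ and $R$,*

$$V^2\le C(f+\ell^4),\tag{4.3}$$

$$E\le C(V^2+\ell^4),\tag{4.4}$$

$$V^2\le C\big(\ell f/\xi+(\ell f)^{3/4}+\ell^4\big).\tag{4.5}$$

PROOF. We may assume $\ell,f>0$. Monotonicity gives $E\le f$.

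(a) For $r=2$ we have $f\le B\ell$, so $E^2\le B\ell f$. For $r=3$ we have $E\le B\ell^2$, so $E^3\le B\ell^2f^2$.

For $r=4$ put $Q=\ell^2\max_J|g''|$, so that $E\le\min(f,Q)$. Choose $a\in J$ with $g'(a)=f/\ell$. For $0<t\le\xi$,

$$0\le g'(a\pm t)\le g'(a)\pm tg''(a)+Bt^2/2.$$

Taking $t=\min\{\xi,\sqrt{g'(a)/B}\}$ gives $|g''(a)|\le g'(a)/\xi+2\sqrt{Bg'(a)}$. Consequently

$$Q\le\ell f/\xi+2\ell\sqrt{B\ell f}+B\ell^3.$$

If $f\le B\ell^3$, then $f\le B^{1/4}(\ell f)^{3/4}$. Otherwise $\ell\le(\ell f/B)^{1/4}$, which we insert in the bound for $Q$. In both cases

$$\min(f,Q)\le\ell f/\xi+3B^{1/4}(\ell f)^{3/4}.\tag{4.6}$$

(b) With $Q$ as above, $V^2\le Q$ and $E\le Q$. Every cubic polynomial $T$ satisfies

$$\ell^2\max_J|T''|\le C_0\big(\max_JT-\min_JT\big),\qquad\ell^2\max_J|T''|\le C_0\Big(\int_J|T''|^{1/2}\Big)^2$$

with an absolute constant $C_0$. This follows by rescaling $J$ to $[0,1]$ and using homogeneity and compactness. Let $T$ be the cubic Taylor polynomial of $g$ at an endpoint of $J$. Then $|g-T|\le B\ell^4$ and $|g''-T''|\le B\ell^2$ on $J$. It follows that $Q\le C(f+\ell^4)$ and $Q\le C(V^2+\ell^4)$, which proves (4.3) and (4.4).

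We also get $V^2\le C(\min(f,Q)+\ell^4)$. A 5-smooth problem is 4-smooth, so (4.6) holds with another constant $B$ and gives (4.5). ∎

THEOREM 4.3. *Let $(P)$ be $r$-smooth with $r\in\{2,3,4\}$. There is a $\delta\in(0,1)$, depending only on $r,R,B,\theta$, with the following property. If $\mu_0=1$ and*

$$\mu_{i+1}=\mu_i\big(1-\delta\mu_i^{1/(2r-2)}/\sqrt n\big),$$

*then all segments $[x(\mu_i),x(\mu_{i+1})]$ consist of $\theta$-centered points, and*

$$\mu_i\le\Big(\frac{(2r-2)\sqrt n}{\delta i}\Big)^{2r-2}\qquad(i\ge1).$$

PROOF. Apply Lemma 4.1 with $\mu=\mu_i$ and $\mu'=\mu_{i+1}$. We have

$$D\le n\mu(1-\mu'/\mu)^2=\delta^2\mu^{r/(r-1)}\le\delta^2\mu,$$

so part (b) applies for small $\delta$. Use (4.2) with $\xi=x_j/2$. Since $2(1-1/r)\ge1$, part (a) gives

$$\Big(\sum_jx_j^2E_j(J_j)^2\Big)^{1/2}\le2D+3RB^{1/r}D^{1-1/r}\le\big(2\delta^2+3RB^{1/r}\delta^{2-2/r}\big)\mu.$$

For small $\delta$, part (c) therefore applies as well. Finally, with $a=1/(2r-2)$, the inequality $(1-t)^{-a}\ge1+at$ gives $\mu_{i+1}^{-a}\ge\mu_i^{-a}+a\delta/\sqrt n$. Summing over $i$ completes the proof. ∎

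**5. Convergence results for $r\ge5$.** To improve the exponent from 6 to 8, we must show that the path cannot pass too often through the places where some $g_j$ bends sharply. We compare it, at every scale, with the central path of a piecewise polynomial problem. Transferring finiteness properties from polynomials to smooth functions is an idea due to Yomdin [15]. Separability lets us carry out the comparison by means of Proposition 2.4.

Let $(P)$ be 5-smooth. In this section, the constants in $O(\cdot)$ depend only on $(P)$ and $\theta$. Fix $\mu\in(0,1]$ and put

$$\sigma=\sqrt{\theta/(200n)},\qquad\nu(t)=\mu(1-\sigma t)^2,\qquad x[t]=x(\nu(t))\qquad(0\le t\le1).$$

Then $\nu(t)\ge\mu/2$. For two times $t,t'$, the quantity $D$ of Lemma 4.1 equals $\theta\mu(t-t')^2/200$, so part (b) of that lemma applies. With $\xi_j=\min_tx_j[t]$, we have $\xi_j\le x_j[t]\le2\xi_j$.

For a closed interval $I\subset[0,1]$, let $\ell_j(I),f_j(I),E_j(I),V_j(I)$ be the quantities of Lemma 4.2 for $g_j$ and the interval $\{x_j[t]:t\in I\}$. Applying Lemma 4.1(a) at the times where $x_j$ is smallest and largest on $I$ gives

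$$\ell_j(I)f_j(I)\le\mu|I|^2.\tag{5.1}$$

LEMMA 5.1. *Let $F=(\mu|I|^2)^{4/5}$. Then $I$ can be divided into $O(1)$ intervals, on each of which every function $t\mapsto g_j(x_j[t])$ is within $O(F)$ of a monotone function.*

PROOF. Let $J_j$ be the range of $x_j$ on $I$, with left endpoint $a_j$. By (5.1), either $f_j(I)\le F$ or $\ell_j(I)\le F^{1/4}$. In the first case let $\tilde g_j$ be the constant $g_j(a_j)$. Otherwise put

$$\tilde g_j(w)=T_j(w)+B\ell_j(I)^3(w-a_j)\qquad(w\in J_j),$$

where $T_j$ is the cubic Taylor polynomial of $g_j$ at $a_j$. Since $|g_j'-T_j'|\le B\ell_j(I)^3$ on $J_j$, this function is nondecreasing. Extend it continuously by constants outside $J_j$. In both cases $|g_j-\tilde g_j|=O(F)$ on $J_j$.

Keep the constraints of $(P)$ and replace each $\psi_j$ by a primitive of $\tilde g_j$. Let $\tilde x[t]$ be the central point of this convex problem for the parameter $\nu(t)$. The function $\tilde g_j(\tilde x_j[t])$ is continuous in $t$. By (2.1) and the Tarski–Seidenberg theorem, it is jointly semialgebraic in $t$, $\mu$, the endpoints of $J_1,\dots,J_n$ and the coefficients of the $n$ cubics. By Proposition 2.5, we can divide $I$ into $O(1)$ intervals on which all these $n$ functions are monotone.

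It remains to compare the two paths. Fix $t\in I$, omit it from the notation, and put $\Delta=x-\tilde x$. Define a positive definite diagonal matrix $H$ by

$$H_{jj}=\frac{\tilde g_j(x_j)-\tilde g_j(\tilde x_j)}{\Delta_j}+\frac{\nu}{x_j\tilde x_j},$$

where the first quotient is taken as zero if $\Delta_j=0$. Let $\eta_j=g_j(x_j)-\tilde g_j(x_j)=O(F)$. Subtracting the two systems (2.1) gives $H\Delta+\eta=A^T(y-\tilde y)$ and $A\Delta=0$. Hence

$$H\Delta=A^T(AH^{-1}A^T)^{-1}AH^{-1}\eta-\eta,$$

and $\|H\Delta\|=O(F)$ by Proposition 2.4. Both terms of $H_{jj}$ are nonnegative, so $|\tilde g_j(x_j)-\tilde g_j(\tilde x_j)|\le|H_{jj}\Delta_j|$. We conclude that $|g_j(x_j)-\tilde g_j(\tilde x_j)|=O(F)$. ∎

The next lemma shows that $V_j$ is nearly additive on such intervals.

LEMMA 5.2. *Let $F>0$. Suppose $\ell_j(I)\le F^{1/4}$ and $g_j(x_j[t])$ is within $O(F)$ of a monotone function on $I$.*

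(a) *For any division of $I$ into $K$ intervals $I'$, we have $\sum V_j(I')\le V_j(I)+O(K\sqrt F)$.*

(b) *For any $\gamma>0$, the interval $I$ can be divided into at most $1+V_j(I)/\gamma$ intervals $I'$ with $V_j(I')\le\gamma+O(\sqrt F)$.*

PROOF. Reversing time if necessary, assume that the monotone function is nondecreasing. Put $\phi(t)=\int_0^{x_j[t]}|g_j''|^{1/2}$, so that $V_j(I')$ is the oscillation of $\phi$ on $I'$.

If $t<t'$ and $x_j[t']<x_j[t]$, then $g_j$ increases by $O(F)$ over $[x_j[t'],x_j[t]]$. By (4.3), $\phi(t)-\phi(t')=O(\sqrt F)$. Thus $\phi$ is within $O(\sqrt F)$ of its running maximum $\phi^*$ on $I$.

The function $\phi^*$ is continuous and nondecreasing, and its total increase is at most $V_j(I)$. Summing its increments proves (a). Cutting $I$ each time $\phi^*$ has increased by $\gamma$ proves (b). ∎

THEOREM 5.3. *If $(P)$ is 5-smooth and $0<\theta<1$, there is a decreasing sequence $\mu_i=O(i^{-8})$, with $\mu_0=1$, such that all segments $[x(\mu_i),x(\mu_{i+1})]$ consist of $\theta$-centered points.*

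PROOF. We first show that the part $x[t]$, $0\le t\le1$, of the path can be followed with $O(\mu^{-1/8})$ chords.

For $l\ge0$ put $F_l=(\mu4^{-l})^{4/5}$. Apply Lemma 5.1 to every dyadic subinterval of $[0,1]$ of length at least $2^{-l}$, and let $\mathcal P_l$ be the common refinement of the resulting divisions. Then $\mathcal P_{l+1}$ refines $\mathcal P_l$, and $\mathcal P_l$ has $O(2^l)$ members. On each member, every $g_j(x_j[t])$ is within $O(F_l)$ of a monotone function.

Fix $j$. Call $I\in\mathcal P_l$ *short* if $\ell_j(I)\le F_l^{1/4}$. By (5.1), every other member has $f_j(I)\le F_l$. Let $U_l$ be the sum of $V_j(I)$ over the short members of $\mathcal P_l$. From (4.5), (5.1) and $F_0\le\mu^{3/4}$ we get

$$U_0=O\big(\sqrt{\mu/\xi_j}+\mu^{3/8}\big).$$

Now pass from $\mathcal P_l$ to $\mathcal P_{l+1}$. The pieces of a short member are controlled by Lemma 5.2(a). A short piece $I'$ of any other member has $f_j(I')\le F_l$ and $\ell_j(I')^4\le F_l$, so $V_j(I')=O(\sqrt{F_l})$ by (4.3). Therefore

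$$U_{l+1}\le U_l+O(2^l\sqrt{F_l})=U_l+O(\mu^{2/5}2^{l/5}).$$

Summing the geometric series gives

$$U_l=O\big(\sqrt{\mu/\xi_j}+\mu^{3/8}+\mu^{2/5}2^{l/5}\big).\tag{5.2}$$

Let $c\in(0,1)$, and let $L$ be the least index with $F_L\le c\mu$. Divide each short member of $\mathcal P_L$ by Lemma 5.2(b), with $\gamma=\sqrt{c\mu/\xi_j}$. On each resulting interval, (4.4) gives $E_j=O(c\mu/\xi_j+c\mu)$. On the other members of $\mathcal P_L$, we have $E_j\le f_j\le c\mu$. Since $x_j[t]\le2\xi_j\le2R$, in every case

$$x_j[t]\,E_j\le C_1c\mu,$$

where $C_1$ is independent of $c$, $\mu$ and $j$. Fix $c$ so that $C_1c\sqrt n\le\theta/8$.

The choice of $L$ gives $2^L\le2c^{-5/8}\mu^{-1/8}$. Since $\frac25-\frac1{40}=\frac38$, relation (5.2) gives $U_L=O(\sqrt{\mu/\xi_j}+\mu^{3/8})$. The number of intervals obtained for the index $j$ is thus

$$O(2^L)+U_L/\gamma=O(\mu^{-1/8}).$$

Take the common refinement over $j=1,\dots,n$. It has $O(\mu^{-1/8})$ intervals. Since $\nu(t)\ge\mu/2$, Lemma 4.1(c) applies to the chord over each of them.

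Finally, use this construction for $\mu=1,(1-\sigma)^2,(1-\sigma)^4,\dots$, and list the parameters at the division points in decreasing order as $\mu_0,\mu_1,\dots$. The bounds on the numbers of chords form a geometric series. Hence $i=O(\mu_i^{-1/8})$, as required. ∎

Combining Theorems 3.3, 3.5, 4.3 and 5.3 gives the exact exponent.

COROLLARY 5.4. *Fix $r\ge2$, $n\ge3$, $0<\theta<1$ and $\beta\ge1$, and let $a=1/\min(2r-2,8)$.*

(a) *Every $r$-smooth problem has a polygonal path of $\theta$-centered points that reaches duality gap $\epsilon$ within $O(\epsilon^{-a})$ segments as $\epsilon\to0$.*

(b) *There is an $r$-smooth problem in $n$ variables on which every $\beta$-sequence of straight steps needs $\Omega(\epsilon^{-a})$ steps to reach $x^Tz\le\epsilon$. For $r\ge5$, its objective can be taken to be a quartic polynomial independent of $r$ and $\beta$.*

**6. Remarks.** The lower bounds concern the methods of Definition 2.3, applied to the problem as it is posed. They do not say that the examples are hard for other methods or after reformulation. For instance, if one knows that $x_1\le1$ at the solution of (1.2), then introducing $s=1-x_1\ge0$ as a variable turns the quartic term into $s^4/4$, which satisfies (1.1). The slow convergence comes from keeping the optimality conditions accurate to order $\mu$ where $\psi''$ vanishes away from the boundary.

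Theorems 4.3 and 5.3 place the vertices of the polygonal path on the central path. They show that the exponents in the lower bounds for straight steps cannot be improved. They do not bound the work needed to compute the vertices, and we have not shown that Newton steps attain the same rates.

The constant in Theorem 4.3 is independent of $A$, as in [9]. The constant in Theorem 5.3 depends on $A$ through Proposition 2.4. We leave open the exact exponent for $r\ge5$ when the bound must be uniform in $A$, and also the exponent for objectives that are not separable.
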